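\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A stabilized sequential quadratic semidefinite programming method
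without smoothness, boundedness or exact data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In 2022, Okabe, Yamakawa and Fukuda showed that a stabilized
sequential quadratic semidefinite programming (SQSDP) method reaches either a
complementarity approximate Karush--Kuhn--Tucker (CAKKT) point or an infeasible
stationary point. Their theorem needs exact and twice differentiable data,
bounded iterates, and a generalized \L{}ojasiewicz inequality. We give a version
of the method that needs none of these. The data are only locally Lipschitz, and
they may be replaced by approximations that converge at an unknown rate. Unless
the method uncovers ever better points tending to infinity, it has an
accumulation point that is stationary for the constraint violation and satisfies
the CAKKT conditions. If this point is infeasible, the conditions refer to the
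problem whose constraints are shifted by their violation. In particular, every
solvable convex problem yields an optimal accumulation point, whatever its
duality gap. We also prove that no deterministic method can guarantee, in
addition, bounded iterates or, with inexact data, optimality of all accumulation
points.
\end{abstract}

\section{Introduction}

We study the \emph{nonlinear semidefinite programming} (NSDP) problem
\begin{equation}\label{eq:nsdp}\tag{NSDP}
\begin{array}{ll}
\underset{x\in\R^n}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & g(x)=0,\ X(x)\in\Sym^d_+ .
\end{array}
\end{equation}
Here $\Sym^d$ denotes the real symmetric matrices of order $d$, and $\Sym^d_+$
the positive semidefinite ones. The functions $f\colon\R^n\to\R$,
$g\colon\R^n\to\R^m$ and $X\colon\R^n\to\Sym^d$ are locally Lipschitz. The
problem may be degenerate or infeasible.

Stabilized sequential quadratic programming was introduced for degenerate
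problems by Wright~\cite{Wr98} and globalized by Gill and Robinson~\cite{GR13}.
Yamakawa and Okuno~\cite{YO22} extended it to NSDP as the \emph{stabilized SQSDP}
method. Without a constraint qualification, its limits are described by
sequential optimality conditions, such as the \emph{approximate KKT} (AKKT)
conditions~\cite{AHV20}. The \emph{complementarity-AKKT} (CAKKT)
conditions~\cite{AFHSS21,AMS10} are stronger.

Okabe, Yamakawa and Fukuda~\cite[Theorem~4.4]{OYF22} revised the method so that
it reaches a CAKKT point or an infeasible stationary point of the constraint
violation. They assume that the data are twice continuously differentiable, that
the iterates are bounded, that the Hessian approximations obey uniform bounds,
and that a generalized \L{}ojasiewicz inequality holds. The last hypothesis also
underlies the CAKKT results for augmented Lagrangian
methods~\cite{AFHSS21,AGHMR22,AMS10}. A recent Riemannian version of the
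method~\cite{YOka26} still uses smoothness and boundedness, and obtains one
accumulation point that is AKKT or stationary for the violation.

Other works consider the problem whose constraints are shifted by their violation
at an infeasible limit. For this problem, Birgin, Mart\'inez and
Prudente~\cite{BMP15} obtain AKKT points in smooth nonlinear programming, and Fu
and Chen~\cite{FC23} obtain Fritz John points in smooth NSDP with bounded
iterates. Convex problems are treated in~\cite{ACT25,DZ23}, under conditions on
the value function or on recession directions. For nonsmooth constrained
problems, sampling methods and sequential conditions are studied
in~\cite{CO12,HSS20}.

Our main result, Theorem~\ref{thm:main}, improves the theorem of~\cite{OYF22} in
the following ways.
\begin{itemize}
\item The data need only be locally Lipschitz. No \L{}ojasiewicz inequality,
growth condition or algebraic structure is assumed.
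\item The iterates may be unbounded. The desired accumulation point exists unless
the method finds ever better points that tend to infinity. For convex problems,
it exists exactly when the problem of least violation has a solution.
\item An infeasible limit is also a CAKKT point, namely of the shifted problem.
\item The data may carry errors that vanish arbitrarily slowly, and no error
bound is given to the method.
\end{itemize}
The theorem concerns a specified set of accumulation points, defined by two
successive limits. For exact smooth data, the conclusion of~\cite{OYF22} is also
obtained along explicit subsequences (Proposition~\ref{prop:smooth}). We make no
claim about speed.

The main change in the method is that it returns to every value of the penalty
parameter infinitely often, each time from the best point stored so far. Its
limits are then global minimizers relative to the closure of the stored points.
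On that set we can repeat the penalty argument by which Andreani, Mart\'inez and
Svaiter~\cite{AMS10} showed that minimizers are CAKKT points. The comparison with
earlier points recalls filter methods~\cite{FL02}. Our treatment of nonsmoothness
follows Goldstein~\cite{Go77} and gradient sampling~\cite{BLO05,CO12}. Successive
limits are a known device for problems that cannot be solved in one
limit~\cite{Ha11}.

Section~\ref{sec:prelim} fixes the notation and the optimality conditions.
Section~\ref{sec:method} presents the method, and Section~\ref{sec:conv} proves
its global convergence. Section~\ref{sec:examples} contains examples and two
impossibility results. Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

We equip $\Sym^d$ with the trace inner product, and set $\Y:=\R^m\times\Sym^d$,
$\Cone:=\{0\}\times\Sym^d_+$ and $G:=(g,X)$. The symbol $[\,\cdot\,]_+$ stands for
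the positive part of a number and for the projection onto $\Sym^d_+$. For
$(v,V)\in\Y$, let $\varrho(v,V):=(v,-[-V]_+)$, which is $(v,V)$ minus its
projection onto $\Cone$. The function $\frac12\norm{\varrho(\cdot)}^2$ is convex,
and its gradient $\varrho$ is $1$-Lipschitz. For $u\in\Y$, define
\[
P_u(x):=\tfrac12\norm{\varrho(G(x)-u)}^2,\qquad P:=P_0,\qquad s(x):=\varrho(G(x)).
\]
Thus $P$ is the feasibility measure of~\cite{OYF22}, and $s(x)$ is the shortest
$u$ with $P_u(x)=0$. Consequently,
\begin{equation}\label{eq:shift}
P_{s(x)}(z)=0\quad\Longrightarrow\quad P(z)\le P(x).
\end{equation}

Let $\B$ be the closed unit ball of $\R^n$, and let $\varphi\colon\R^n\to\R$ be
locally Lipschitz. We write $\lip\varphi(x)$ for the infimum of the Lipschitz
constants of $\varphi$ on neighborhoods of $x$. It is upper semicontinuous in
$x$. We use the following properties of the Clarke subdifferential
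$\partial\varphi$~\cite[Chapter~2]{Cl83}. It is upper semicontinuous, with
nonempty compact convex values, and it contains the gradient wherever that
exists. It reduces to the gradient for $C^1$ functions and to the usual
subdifferential for convex functions. For locally Lipschitz $e$,
\begin{equation}\label{eq:sum}
\partial(\varphi+e)(x)\subset\partial\varphi(x)+\lip e(x)\,\B .
\end{equation}
Goldstein's subdifferential is
$\partial_\gamma\varphi(x):=\conv\bigcup_{p\in x+\gamma\B}\partial\varphi(p)$.

\begin{lemma}\label{lem:limit}
Let $\varphi_k$ and $\varphi$ be locally Lipschitz, and let the Lipschitz constant
of $\varphi_k-\varphi$ on a fixed neighborhood of $x$ tend to zero. If $x_k\to x$,
$\gamma_k\to0$ and $\dist(0,\partial_{\gamma_k}\varphi_k(x_k))\to0$, then
$0\in\partial\varphi(x)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. By \eqref{eq:sum} and upper semicontinuity, for large $k$ the
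closed convex set $\partial\varphi(x)+\varepsilon\B$ contains
$\partial\varphi_k(p)$ for all $p\in x_k+\gamma_k\B$. It therefore contains
$\partial_{\gamma_k}\varphi_k(x_k)$, and hence $0$. Now let $\varepsilon\to0$.
\end{proof}

\subsection{Optimality conditions}

For $u\in\Y$, the \emph{problem shifted by $u$} is to minimize $f(x)$ subject to
$G(x)-u\in\Cone$. Every $x$ is feasible for the problem shifted by $s(x)$, and
this problem is \eqref{eq:nsdp} itself when $P(x)=0$. Up to a constant, all
shifted problems have the Lagrangian $L(x,\lambda):=f(x)-\inner{\lambda}{G(x)}$.

\begin{definition}\label{def:cakkt}
Let $u=(v,V)\in\Y$ and $\varepsilon\ge0$. A point $x$ with $P_u(x)=0$ is an
$\varepsilon$-CAKKT point of the problem shifted by $u$ if there are $z_\ell\to x$
and $\lambda_\ell=(y_\ell,Z_\ell)\in\R^m\times\Sym^d_+$ such that
\begin{itemize}
\item $\limsup_{\ell\to\infty}\dist(0,\partial_xL(z_\ell,\lambda_\ell))\le\varepsilon$,
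\item $\norm{y_\ell}\,\norm{g(z_\ell)-v}\to0$ and $(X(z_\ell)-V)Z_\ell\to O$.
\end{itemize}
If $\varepsilon=0$, we call $x$ a CAKKT point.
\end{definition}

For smooth data and $u=0$, a CAKKT point in this sense is one in the sense
of~\cite{OYF22}, where only the symmetric part of the product must vanish and the
equalities carry no complementarity condition.

We call \eqref{eq:nsdp} \emph{convex} if $f$ is convex, $g$ is affine and $X$ is
concave in the semidefinite order. Then $P$ is convex. Moreover, every CAKKT point
$x$ is optimal, because every feasible $w$ satisfies
\[
f(w)\ge L(w,\lambda_\ell)\ge L(z_\ell,\lambda_\ell)-o(1)=f(x)-o(1).
\]

\section{The proposed SQSDP method}\label{sec:method}

The method consists of an inner procedure, which decreases one merit function, and
an outer rule, which selects that function. For a locally Lipschitz
$h\colon\R^n\to\R$, a shift $u=(v,V)$ and a penalty parameter $\sigma>0$, let
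\[
F(x;h,u,\sigma):=h(x)+\frac1\sigma P_u(x),\qquad
\lambda(x;u,\sigma):=-\frac1\sigma\varrho(G(x)-u).
\]
With $h=f$ and $u=\sigma(y,Z)$, this is the merit function of~\cite{OYF22}.

Fix $x$ and put $\lambda=(y,Z):=\lambda(x;u,\sigma)$. The function
$P_u/\sigma+\inner{\lambda}{G}$ is the composition of $G$ with a $C^1$ function
whose gradient vanishes at $G(x)$. So its Lipschitz modulus at $x$ is zero, and
\eqref{eq:sum} gives
\begin{equation}\label{eq:chain}
\partial F(x;h,u,\sigma)=\partial\big(h-\inner{\lambda}{G}\big)(x).
\end{equation}
Also, $y=(v-g(x))/\sigma$, $Z=[V-X(x)]_+/\sigma\succeq O$ and
$(X(x)-V)Z=-[V-X(x)]_+^2/\sigma$. Hence
\begin{equation}\label{eq:compl}
\norm{y}\,\norm{g(x)-v}+\norm{(X(x)-V)Z}_{\rm F}\le 2P_u(x)/\sigma .
\end{equation}

\subsection{The subproblem}

Let $x$ be the current point, and let $S$ be a finite set of nearby points at
which $h$ and $G$ are differentiable. Given $H\succ O$, we solve the convex problem
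\begin{equation}\label{eq:sub}
\begin{array}{ll}
\underset{\xi,\ \eta,\ (\Lambda_p)_{p\in S}}{\mbox{minimize}}
 & \eta+\frac12\inner{H\xi}{\xi}\\[4pt]
\mbox{subject to}
 & \inner{\nabla h(p)}{\xi}+\frac\sigma2\norm{\Lambda_p}^2\le\eta\quad(p\in S),\\[2pt]
 & G(x)-u+G'(p)\xi+\sigma\Lambda_p\in\Cone\quad(p\in S).
\end{array}
\end{equation}
It is always feasible. For $S=\{x\}$, $h=f$ and $u=\sigma(y,Z)$, it is the
stabilized subproblem~(3.2) of~\cite{OYF22}.

\subsection{Updating the current iterate}

The next procedure receives $(h,u,\sigma)$, a starting point $x$ and a tolerance
$\gamma\in(0,1]$. Its constants $\beta\in(0,1)$ and $0<\nu_1\le\nu_2$ may change
from call to call. If $h$ and $G$ are $C^1$, it runs in \emph{smooth mode} and is
deterministic. Otherwise it draws \emph{samples}, which are independent uniform
points of $x+\gamma\B$. By Rademacher's theorem, $h$ and $G$ are almost surely
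differentiable at each sample. We abbreviate $F:=F(\cdot\,;h,u,\sigma)$.

\begin{procedure}\label{proc:inner}\
\begin{description}
\item[Step 1.] In smooth mode, set $S:=\{x\}$. Otherwise, let $S$ consist of one
sample.
\item[Step 2.] Put $w(p):=\nabla h(p)-G'(p)^*\lambda(x;u,\sigma)$. If
$\dist(0,\conv w(S))\le\gamma$, return $x$.
\item[Step 3.] Choose $H$ with $\nu_1I\preceq H\preceq\nu_2I$, and obtain $\xi$
from \eqref{eq:sub}. In smooth mode, set $\bar\alpha:=0$. Otherwise, with
$M:=\max_{p\in S}\norm{G'(p)}$, set
\[
\bar\alpha:=\min\Big\{1,\ \frac{\gamma}{\norm{\xi}},\ \frac{\sigma\nu_1}{2(1+M)^2}\Big\}.
\]
\item[Step 4.] Look for the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$\alpha\ge\beta\bar\alpha$ and
\begin{equation}\label{eq:armijo}
F(x+\alpha\xi)\le F(x)-\tfrac12\alpha\nu_1\norm{\xi}^2 .
\end{equation}
If there is one, replace $x$ by $x+\alpha\xi$ and go to Step~1. Otherwise, add a
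sample to $S$ and go to Step~2.
\end{description}
\end{procedure}

\begin{proposition}\label{prop:inner}
Let $h$ and $G$ be locally Lipschitz, with $h(x)\to\infty$ as $\norm{x}\to\infty$.
Procedure~\ref{proc:inner} terminates in smooth mode, and it terminates almost
surely otherwise. If it starts at $x$ and returns $x^+$, then, with
$\lambda:=\lambda(x^+;u,\sigma)$,
\begin{equation}\label{eq:output}
F(x^+)\le F(x),\qquad
\dist\big(0,\partial_\gamma(h-\inner{\lambda}{G})(x^+)\big)\le\gamma .
\end{equation}
\end{proposition}

The proof is given in Appendix~A.

\subsection{Updating the penalty parameter and the objective}

The function $f+P/\sigma$ may be unbounded below for every $\sigma$, so we use
coercive versions of $f$. For integers $i\ge1$, let
\[
\psi_i(t):=t+\tfrac12[-i-t]_+^2-\tfrac12[-i-1-t]_+^2,\qquad
h_i(x):=\psi_i(f(x))+\big[\norm{x}/i-1\big]_+^2 .
\]
The function $\psi_i$ is convex and nondecreasing, and its derivative is
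Lipschitz. It satisfies $\psi_i(t)\ge\max\{t,-i-\frac12\}$, and $\psi_i(t)=t$ for
$t\ge-i$. Therefore $h_i(x)=f(x)$ when $i\ge\max\{\norm{x},-f(x)\}$, and
\begin{equation}\label{eq:lip}
f(x)\ge-i\quad\Longrightarrow\quad
\lip(h_i-f)(x)\le\frac2i\big[\norm{x}/i-1\big]_+ .
\end{equation}
We also set $h_0(x):=\norm{x}^2$, which is used to seek feasibility alone.

The penalty parameters are $\sigma_j:=2^{-j}$ for $j\ge1$. A \emph{schedule} is a
sequence $\{(i_k,j_k)\}$ in which every pair of integers $i\ge0$, $j\ge1$ occurs
infinitely often. The gaps between two visits to a pair are arbitrary.

\subsection{Proposed algorithm}

Iteration $k$ may work with approximations $f^k$ and $G^k$ of the data. A
superscript $k$, as in $h_i^k$, $P^k_u$, $s^k$ and $F^k$, marks the objects built
from them. Exact data correspond to $f^k=f$ and $G^k=G$.

\begin{algorithm}\label{alg:main}\
\begin{description}
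\item[Step 0.] Choose $x_0\in\R^n$, a schedule, and tolerances $\gamma_k\in(0,1]$
with $\gamma_k\to0$. Set $W_0:=\{x_0\}$ and $k:=1$.
\item[Step 1.] Put $(i,j):=(i_k,j_k)$. In this iteration,
Procedure~\ref{proc:inner} uses $G^k$ and $\gamma_k$.
\item[Step 2.] Run the procedure for $(h_i^k,0,\sigma_j)$, starting at a minimizer
of $F^k(\cdot\,;h_i^k,0,\sigma_j)$ over the finite set $W_{k-1}$. Call the result
$x_k$.
\item[Step 3.] For $\ell=1,\dots,j$, run the procedure for
$(h_i^k+\norm{\cdot-x_k}^2,\ s^k(x_k),\ \sigma_\ell)$, starting at $x_k$. Call the
result $z_{k,\ell}$.
\item[Step 4.] Set $W_k:=W_{k-1}\cup\{x_k,z_{k,1},\dots,z_{k,j}\}$, increase $k$
by one, and go to Step~1.
\end{description}
\end{algorithm}

Step~3 searches for better points that have about the same violation as $x_k$.
The analysis is unchanged if Step~4 stores finitely many further points, for
instance iterates of the method in~\cite{OYF22}.

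\section{Global convergence}\label{sec:conv}

The following hypothesis is in force throughout this section.

\begin{assumption}\label{ass}
The functions $f$, $G$, $f^k$ and $G^k$ are locally Lipschitz. On every ball, the
supremum norms and the Lipschitz constants of $f^k-f$ and $G^k-G$ tend to zero.
\end{assumption}

For exact data, this is just local Lipschitz continuity. It also covers
expectations of $C^1$ integrands whose values and derivatives have an integrable
bound on each ball. Averages over independent samples then satisfy the assumption
almost surely, by the uniform law of large numbers~\cite[Chapter~7]{SDR09}.

Since $\psi_i'$ is Lipschitz, $h_i^k$ converges to $h_i$ in the sense of
Assumption~\ref{ass}. By Proposition~\ref{prop:inner}, all calls of the procedure
terminate, almost surely if samples are used. Our results hold for every such run.

The stored points define
\[
\begin{array}{lll}
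W:=\mbox{the closure of }\bigcup_kW_k,\quad & \bar P:=\inf_WP,\quad &
W_P:=\{x\in W\mid P(x)=\bar P\},\\[3pt]
& \bar f:=\inf_{W_P}f, & W^*:=\{x\in W_P\mid f(x)=\bar f\}.
\end{array}
\]
So $W^*$ consists of the best points of $W$, ranked first by violation and then by
objective value. We partition the iterations into the sets
\[
\K_{ij}:=\{k\mid (i_k,j_k)=(i,j)\}.
\]
Let $A_{ij}$ be the set of accumulation points of $\{x_k\}_{k\in\K_{ij}}$. Let
$A_i$ be the set of limits of sequences $a_t\in A_{ij_t}$ with $j_t\to\infty$.
Every point of $A_{ij}$ or $A_i$ is an accumulation point of $\{x_k\}$ and lies in
$W$. Two lemmas describe these sets.

\begin{lemma}\label{lem:level}
Each $A_{ij}$ is nonempty. Every $a\in A_{ij}$ minimizes $h_i+P/\sigma_j$ over $W$
and satisfies $0\in\partial(h_i+P/\sigma_j)(a)$.
\end{lemma}

\begin{proof}
By Step~2 and \eqref{eq:output}, for $k\in\K_{ij}$ and $w\in W_{k-1}$,
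\[
h_i^k(x_k)+P^k(x_k)/\sigma_j\le h_i^k(w)+P^k(w)/\sigma_j .
\]
For $w=x_0$ the right-hand side is bounded. The functions $h_i^k$ have a coercive
lower bound independent of $k$, so $\{x_k\}_{k\in\K_{ij}}$ is bounded.

Let $x_k\to a$ along a subsequence of $\K_{ij}$. In the limit, the inequality holds
for every stored $w$, and by continuity for every $w\in W$. The multipliers
$\lambda_k:=-s^k(x_k)/\sigma_j$ converge to $\lambda:=-s(a)/\sigma_j$. By
\eqref{eq:output}, Lemma~\ref{lem:limit} applies to
$\varphi_k=h_i^k-\inner{\lambda_k}{G^k}$ and $\varphi=h_i-\inner{\lambda}{G}$.
Together with \eqref{eq:chain}, it gives the last claim.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose that $W_P\ne\emptyset$ and $i\ge1$. Then $A_i\neq\emptyset$, and every
$x^*\in A_i$ has the following properties:
\begin{itemize}
\item[(i)] It belongs to $W_P$ and minimizes $h_i$ over $W_P$.
\item[(ii)] It satisfies $0\in\partial P(x^*)$.
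\item[(iii)] It is an $\varepsilon$-CAKKT point of the problem shifted by
$s(x^*)$, where $\varepsilon:=\lip(h_i-f)(x^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $w\in W_P$ and $a\in A_{ij}$, Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:penalty}
h_i(a)+\frac{P(a)-\bar P}{\sigma_j}\le h_i(w),
\end{equation}
and the fraction is nonnegative. Hence the sets $A_{ij}$, $j\ge1$, lie in one
compact set, and $A_i\ne\emptyset$. Let $a_t\in A_{ij_t}$ converge to $x^*$, with
$j_t\to\infty$. Then \eqref{eq:penalty} yields $P(x^*)=\bar P$ and
$h_i(x^*)\le h_i(w)$, which is (i).

Choose increasing indices $k_t\in\K_{ij_t}$ with $\norm{x_{k_t}-a_t}\le1/t$, and
let $\mathcal J$ be the set of these indices. Along $\mathcal J$, we have
$j_k\to\infty$, $x_k\to x^*$ and $u_k:=s^k(x_k)\to s^*:=s(x^*)$. Multiplying the
stationarity estimate for Step~2 by $\sigma_{j_k}$, we can apply
Lemma~\ref{lem:limit} to
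\[
\varphi_k=\sigma_{j_k}h_i^k+\inner{u_k}{G^k},\qquad \varphi=\inner{s^*}{G}.
\]
By \eqref{eq:chain} with $h=0$, $u=0$ and $\sigma=1$, we have
$\partial\varphi(x^*)=\partial P(x^*)$. This proves (ii).

To prove (iii), first fix $\ell\ge1$. For large $k\in\mathcal J$, Step~3 computes
$z_{k,\ell}$. Because $P^k_{u_k}(x_k)=0$, \eqref{eq:output} gives
\[
h_i^k(z_{k,\ell})+\norm{z_{k,\ell}-x_k}^2+P^k_{u_k}(z_{k,\ell})/\sigma_\ell\le h_i^k(x_k).
\]
Thus $\{z_{k,\ell}\}_{k\in\mathcal J}$ is bounded. It has an accumulation point
$z_\ell\in W$, and
\begin{equation}\label{eq:probe}
h_i(z_\ell)+\norm{z_\ell-x^*}^2+P_{s^*}(z_\ell)/\sigma_\ell\le h_i(x^*).
\end{equation}
Since $\sigma_\ell$ is fixed, the multipliers of these runs converge along the same
subsequence to $\lambda_\ell:=\lambda(z_\ell;s^*,\sigma_\ell)$. From
\eqref{eq:output} and Lemma~\ref{lem:limit}, we obtain
\begin{equation}\label{eq:probestat}
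0\in\partial\big(h_i+\norm{\cdot-x^*}^2-\inner{\lambda_\ell}{G}\big)(z_\ell).
\end{equation}

Now let $\ell\to\infty$. As $h_i$ is bounded below, \eqref{eq:probe} shows that
$\{z_\ell\}$ is bounded and that $P_{s^*}(z_\ell)\to0$. Let $z$ be any accumulation
point of $\{z_\ell\}$. Then $z\in W$, and $P(z)\le P(x^*)=\bar P$ by
\eqref{eq:shift}. So $z\in W_P$, and (i) gives $h_i(z)\ge h_i(x^*)$. On the other
hand, \eqref{eq:probe} gives $h_i(z)+\norm{z-x^*}^2\le h_i(x^*)$. Hence $z=x^*$.

It follows that $z_\ell\to x^*$, and then \eqref{eq:probe} implies
$P_{s^*}(z_\ell)/\sigma_\ell\to0$. By \eqref{eq:compl}, the complementarity
conditions of Definition~\ref{def:cakkt} hold. Finally, \eqref{eq:probestat} and
\eqref{eq:sum} give
\[
\dist(0,\partial_xL(z_\ell,\lambda_\ell))\le\lip(h_i-f)(z_\ell)+2\norm{z_\ell-x^*},
\]
and the upper limit of the right-hand side is at most $\varepsilon$.
\end{proof}

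We can now state the main result. Either the method reaches a CAKKT point that is
at least as good as every point it has stored, or the problem itself has improving
points that tend to infinity.

\begin{theorem}\label{thm:main}
Let $\{x_k\}$ be generated by Algorithm~\ref{alg:main} under
Assumption~\ref{ass}. Exactly one of the following holds.
\begin{itemize}
\item[(i)] $W^*\ne\emptyset$. For all large $i$, the set $A_i$ is a nonempty subset
of $W^*$, and every $x^*\in A_i$ satisfies $0\in\partial P(x^*)$ and is a CAKKT
point of the problem shifted by $s(x^*)$. In particular, $x^*$ is a CAKKT point of
\eqref{eq:nsdp} if it is feasible.
\item[(ii)] $W_P\neq\emptyset$ and $W^*=\emptyset$. For $i\ge1$, the set $A_i$ is
nonempty. Any points $b_i\in A_i$ satisfy
\[
P(b_i)=\bar P,\qquad 0\in\partial P(b_i),\qquad \norm{b_i}\to\infty,\qquad f(b_i)\to\bar f .
\]
If $\bar f>-\infty$, then $b_i$ is an $\varepsilon_i$-CAKKT point of the problem
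shifted by $s(b_i)$, with $\varepsilon_i\norm{b_i}\to0$.
\item[(iii)] $W_P=\emptyset$. Any points $a_j\in A_{0j}$ satisfy
\[
\norm{a_j}\to\infty,\qquad P(a_j)\to\bar P,\qquad \norm{a_j}\dist(0,\partial P(a_j))\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We distinguish (a) $W_P\ne\emptyset$ from (b) $W_P=\emptyset$.

\medskip\noindent\textbf{Case (a)} Lemma~\ref{lem:key} applies. Take $b_i\in A_i$,
and put $\theta_i:=[\norm{b_i}/i-1]_+$ and $\varepsilon_i:=\lip(h_i-f)(b_i)$. For
$w\in W_P$ and $i\ge\max\{1,\norm{w},-f(w)\}$, Lemma~\ref{lem:key}~(i) gives
\begin{equation}\label{eq:final}
\bar f\le f(b_i)\le f(b_i)+\theta_i^2\le h_i(b_i)\le h_i(w)=f(w).
\end{equation}
If $W^*\ne\emptyset$, choose $w\in W^*$. Then $f(b_i)=\bar f\ge-i$ and
$\theta_i=0$. So $b_i\in W^*$, and $\varepsilon_i=0$ by \eqref{eq:lip}. This
proves (i).

If $W^*=\emptyset$, then \eqref{eq:final} shows that $f(b_i)\to\bar f$. An
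accumulation point of $\{b_i\}$ would lie in $W^*$, so $\norm{b_i}\to\infty$. If
$\bar f$ is finite, \eqref{eq:final} also gives $\theta_i\to0$. For large $i$,
\eqref{eq:lip} then yields $\varepsilon_i\norm{b_i}\le2\theta_i(1+\theta_i)\to0$.
This proves (ii).

\medskip\noindent\textbf{Case (b)} By Lemma~\ref{lem:level}, for every $w\in W$,
\[
\bar P\le P(a_j)\le P(a_j)+\sigma_j\norm{a_j}^2\le P(w)+\sigma_j\norm{w}^2 .
\]
Hence $P(a_j)\to\bar P$ and $\sigma_j\norm{a_j}^2\to0$. An accumulation point of
$\{a_j\}$ would lie in $W_P$, so $\norm{a_j}\to\infty$. The same lemma gives
$-2\sigma_ja_j\in\partial P(a_j)$, and (iii) follows.
\end{proof}

Alternatives (ii) and (iii) cannot be omitted, as the objective $e^x$ without
constraints and the constraint $e^x=0$ show. They can, however, be excluded by
conditions on the problem alone. Below, a \emph{least-violation solution} is a
minimizer of $f$ over the set of global minimizers of $P$. For a feasible problem,
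it is an ordinary solution.

\begin{corollary}\label{cor}
Alternative (i) holds under each of the following conditions:
\begin{itemize}
\item[(a)] The sequence $\{x_k\}$ is bounded.
\item[(b)] The set $\{x\mid P(x)\le P(x_0)\}$ is bounded.
\item[(c)] The point $x_0$ is feasible and $\{x\mid P(x)=0,\ f(x)\le f(x_0)\}$ is
bounded.
\end{itemize}
If \eqref{eq:nsdp} is convex, then (i) holds if and only if a least-violation
solution exists. In that case, $A_i$ consists of such solutions for all large $i$.
\end{corollary}

\begin{proof}
Condition (a) excludes (ii) and (iii). Under (b) or (c), the set $W^*$ is nonempty
by compactness, because $W$ is closed and contains $x_0$.

In the convex case, $h_i+P/\sigma_j$ is convex. By Lemma~\ref{lem:level}, the
points of $A_{ij}$ minimize it over $\R^n$. Suppose that $P$ has a global minimizer
$w$. Then \eqref{eq:penalty} holds with $P(w)$ in place of $\bar P$. As before,
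$A_i$ is nonempty, and its points $b$ satisfy $P(b)=P(w)$ and
$f(b)\le h_i(w)=f(w)$ for large $i$. Hence $\bar P=\min P$, and $\bar f$ is the
infimum of $f$ over the minimizers of $P$. So $W^*$ is the set of least-violation
solutions in $W$. It contains $b$ if $w$ is such a solution. Conversely, (i)
provides a stationary point of $P$, which is a global minimizer, so this
description of the nonempty set $W^*$ applies.
\end{proof}

The convex statement needs no multiplier, no strong duality and no bound on the
solution set.

For exact $C^1$ data, the relevant iterations can be recognized during the run. Put
\[
r_k:=\norm{\nabla f(x_k)+\nabla P(x_k)/\sigma_{j_k}}+P(x_k)/\sigma_{j_k}.
\]
Call $x_k$ \emph{certified} if $r_k\le1/(1+N_k)$, where $N_k$ counts the earlier
certified iterates of norm at most $\norm{x_k}+1$. At a feasible point $x^*$, the
generalized \L{}ojasiewicz inequality of~\cite{AMS10,OYF22} says that
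$P(x)\le\omega(x)\norm{\nabla P(x)}$ near $x^*$, where $\omega(x)\to0$ as
$x\to x^*$.

\begin{proposition}\label{prop:smooth}
Let the data be exact and $C^1$.
\begin{itemize}
\item[(a)] Let $x_k\to x^*$ along a subsequence with $i_k,j_k\to\infty$. Then
$\nabla P(x^*)=0$. If $x^*$ is feasible and satisfies the generalized
\L{}ojasiewicz inequality, it is a CAKKT point.
\item[(b)] Every accumulation point of the certified iterates is a CAKKT point of
\eqref{eq:nsdp}.
\item[(c)] In alternative (i), either the certified iterates have an accumulation
point, or all points in (a) are infeasible. The first case occurs whenever
$\bar P=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) This is the argument of~\cite{AMS10,OYF22}. Eventually $h_{i_k}=f$ near $x^*$,
so $\norm{\nabla f(x_k)+\nabla P(x_k)/\sigma_{j_k}}\le\gamma_k$. Thus
$\nabla P(x_k)=O(\sigma_{j_k})$. The inequality then gives
$P(x_k)/\sigma_{j_k}\to0$, and \eqref{eq:compl} applies.

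(b) Along a convergent sequence of certified iterates, $N_k\to\infty$, so
$r_k\to0$. The limit is feasible, and it is a CAKKT point by \eqref{eq:compl}.

(c) If $\bar P>0$, all points of $W$ are infeasible. Let $\bar P=0$, fix a large
$i$, and let $a_t\in A_{ij_t}$ converge to $x^*\in W^*$, with $j_t\to\infty$. By
\eqref{eq:penalty} with $w=x^*$, we have $P(a_t)/\sigma_{j_t}\to0$. By
Lemma~\ref{lem:level} and $\lip(h_i-f)(x^*)=0$,
\[
\nabla f(a_t)+\nabla P(a_t)/\sigma_{j_t}=\nabla(f-h_i)(a_t)\to0 .
\]
Choosing $k\in\K_{ij_t}$ with $x_k$ close enough to $a_t$, we obtain a bounded
subsequence with $r_k\to0$. If the certified iterates had no accumulation point,
$N_k$ would be bounded along this subsequence. Its terms would then eventually be
certified, which is a contradiction.
\end{proof}

\section{Examples and limitations}\label{sec:examples}

We first compare Theorem~\ref{thm:main} with~\cite{OYF22} on two polynomial
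problems. We then show that its mode of convergence cannot be strengthened in two
natural ways.

\subsection{Problem with divergent iterates}

Consider minimizing $-x^3$ subject to $\diag[x,1-x]\succeq O$. Apply Algorithm~3.3
of~\cite{OYF22} with $Z_0=O$, $H_k=1$ and any parameters. Its merit function has
derivative $-3x^2+(x-1)/\sigma_0$ for $x\ge1$. If $x_0$ is large, the iterates
increase and none of the tests for updating the multipliers is ever passed. So
$x_k\to\infty$, by \cite[Lemma~4.2~(iv)]{OYF22}. Here $P$ is convex and coercive.
By Corollary~\ref{cor}~(b), Algorithm~\ref{alg:main} has a feasible CAKKT
accumulation point for every $x_0$.

\subsection{Problem with an infeasible stationary point}

Let $x=(p,q)$, $f(x)=q$ and $X(x)=\diag[-1-p(1+q),\,-1+p(1-q)]$. Near the origin,
$P(x)=(1+pq)^2+p^2$. The origin is thus an infeasible stationary point, which the
theorem of~\cite{OYF22} admits as a limit.

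The shifted constraint $X(x)+I\succeq O$ locally means $p=0$, and $f$ decreases
along this line. Nevertheless, the origin is a Fritz John point of the shifted
problem, with multiplier $I$. It is also an AKKT point, because $X(0)+I=O$ and
$\nabla_xL$ vanishes at $x=(-1/(2\ell),0)$, $Z=\ell I$. It is not a CAKKT point:
complementarity forces $pZ_{11}\to0$ and $pZ_{22}\to0$, and then
$\partial L/\partial q=1+p(Z_{11}+Z_{22})\to1$. So Theorem~\ref{thm:main}~(i)
excludes a point that the conditions obtained in~\cite{BMP15,FC23,OYF22} allow.

\subsection{Problems that limit every method}

By a \emph{deterministic method} we mean a rule that queries the data and any of
their derivatives at a sequence of points, and reports some of these points as
iterates. Each decision depends only on the answers received so far.

On every solvable $C^1$ convex problem with exact data, our certified iterates
have accumulation points, and all of them are optimal. This follows from
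Corollary~\ref{cor} and Proposition~\ref{prop:smooth}. The next result shows that
boundedness cannot be added. Its proof uses a resisting oracle, in the manner
of~\cite{NY83}.

\begin{theorem}\label{thm:unbounded}
For every deterministic method, there is a convex $C^\infty$ function
$c\colon\R^3\to\R$ with the following property. The problem of minimizing $-t$
subject to $c(t,y,z)\le0$ has a solution, but the iterates are unbounded or have no
optimal accumulation point.
\end{theorem}

\begin{proof}
Let $\chi(r):=\int_0^re^{-1/\tau}d\tau$ for $r>0$, and $\chi(r):=0$ otherwise. This
function is convex and $C^\infty$, with $0\le\chi'\le1$. Given a convex $C^\infty$
function $c\ge0$, an affine function $l$ and $\varepsilon,\delta\in(0,1]$, the
\emph{cut} $l\le0$ replaces $c$ by
\[
\tilde c:=c+\delta\,\chi(\varepsilon l-c).
\]
The function $(a,b)\mapsto a+\delta\chi(b-a)$ is convex and nondecreasing in $a$,
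so $\tilde c$ is convex. Also $\tilde c\ge c$, and the zero set of $\tilde c$ is
$\{c=0\}\cap\{l\le0\}$.

We start from $c=0$ and make cuts while the method runs, keeping $c>0$ at all
answered queries. In each cut, we take $\varepsilon$ so small that $\tilde c=c$
near these finitely many points. In the $\nu$-th cut, we then take $\delta$ so
small that $\tilde c-c$ and its derivatives up to order $\nu$ are bounded by
$2^{-\nu}$ on $\nu\B$. The functions converge locally uniformly with all
derivatives. The limit is convex and $C^\infty$, it agrees with every answer, and
its zero set is the intersection of all the half-spaces used.

First make the cuts $t\ge0$ and $0\le y\le1$. Before answering a query, make a cut
in $y$ that excludes the queried point and leaves an interval of positive length.
These nested compact intervals have a nonempty intersection $J$.

The run is also divided into stages $N=1,2,\dots$. Stage $N$ begins with the cuts
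$t\le z/N^2$ and $t\le1/N$, which restrict $(t,z)$ to
\[
T_N:=\{(t,z)\mid0\le t\le\min\{z/N^2,1/N\}\}.
\]
It ends when the method reports an iterate with $z\ge N-1$.

If some stage $N$ never ends, the feasible set is given by $(t,z)\in T_N$ and
$y\in J$. Solutions exist, and all of them have $z\ge N$. All but finitely many
iterates have $z<N-1$, so no accumulation point is optimal. If every stage ends,
the iterates are unbounded. The feasible set is then given by $t=0$, $z\ge0$ and
$y\in J$, and all its points are optimal.
\end{proof}

With inexact data, no rule can even select a subsequence that has only optimal
accumulation points. This is an instance of Bakushinskii's
observation~\cite{Ba84} that ill-posed problems cannot be regularized without
knowing the error level. It explains the two successive limits in the definition of
$A_i$.

\begin{proposition}\label{prop:veto}
Consider minimizing $t\in\R$ subject to $at=0$ and $\diag[1-t,1+t]\succeq O$.
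Suppose that a deterministic method reads numbers $a_k\to a$ one at a time, and
that for every such input its iterates have an optimal accumulation point. Then,
for some input, they also have an accumulation point that is feasible but not
CAKKT.
\end{proposition}

\begin{proof}
The unique solution is $-1$ if $a=0$, and $0$ otherwise. For $N=1,2,\dots$, supply
$0$ until the method reports a new iterate within $1/4$ of $-1$. Then supply $1/N$
until it reports a new iterate within $1/4$ of $0$. Each phase ends, since
otherwise an eventually constant input would contradict the hypothesis. The
resulting input tends to $0$, and the iterates have an accumulation point in
$[-1/4,1/4]$. This point is feasible and not optimal. As the problem is convex, it
is not a CAKKT point.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given a stabilized SQSDP method whose convergence to CAKKT points needs
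only locally Lipschitz data, known up to vanishing errors. Boundedness of the
iterates is replaced by a description of how the problem behaves at infinity, and
infeasible limits satisfy the CAKKT conditions of the shifted problem. The cost is
that points must be stored and penalty parameters revisited, and we have not tested
the method numerically. It remains open whether, for exact data, the infeasible
CAKKT limits can also be singled out by a test made during the run.

\section*{Appendix A}

\noindent\textbf{Proof of Proposition~\ref{prop:inner}:}
The estimates \eqref{eq:output} follow from \eqref{eq:armijo} and the test in
Step~2, so only termination must be shown. The current points stay in a compact
level set of $F$. Hence the derivatives, the multipliers and the vectors $w(p)$
that occur in one call are uniformly bounded.

We first bound the direction $\xi$. Eliminating $\Lambda_p$ and $\eta$ from
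\eqref{eq:sub} shows that $\xi$ is the unique minimizer of
$\max_{p\in S}m_p(\xi)+\frac12\inner{H\xi}{\xi}$, where
\[
m_p(\xi):=\inner{\nabla h(p)}{\xi}+\frac1{2\sigma}\norm{\varrho(G(x)-u+G'(p)\xi)}^2 .
\]
Each $m_p$ is convex, with $m_p(0)=P_u(x)/\sigma$ and $\nabla m_p(0)=w(p)$, and its
gradient is $(M^2/\sigma)$-Lipschitz. Comparing the $\nu_1$-strongly convex
objective at $\xi$ and at $0$ gives
\[
\inner{w(p)}{\xi}\le m_p(\xi)-m_p(0)\le-\nu_1\norm{\xi}^2\qquad(p\in S).\tag{A.1}
\]
By optimality, $-H\xi$ is a convex combination of the vectors $\nabla m_p(\xi)$.
Since the test in Step~2 has failed, it follows that
$\gamma<(\nu_2+M^2/\sigma)\norm{\xi}$. Together with (A.1), this gives constants
$c_1,c_2>0$ such that $c_1\le\norm{\xi}\le c_2$ throughout the call.

Next, the accepted step sizes are bounded away from zero. With samples, this
follows from $\alpha\ge\beta\bar\alpha$. In smooth mode, $w(x)=\nabla F(x)$, and
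$\nabla F$ is uniformly continuous on compact sets. So there is $\alpha_0>0$,
independent of the step, with
$\norm{\nabla F(x+\alpha\xi)-\nabla F(x)}\le\nu_1c_1/2$ for
$0\le\alpha\le\alpha_0$. By (A.1), all these $\alpha$ satisfy \eqref{eq:armijo}. In
both modes, each move therefore lowers $F$ by a fixed amount, and only finitely
many moves occur. This settles the smooth mode.

It remains to show that, almost surely, sampling at a fixed $x$ does not go on
forever. For $p$ uniform in $x+\gamma\B$, the distribution of $(w(p),G'(p))$ has a
compact support $E$. The values at an infinite sequence of samples are almost
surely dense in $E$, so finitely many of them approximate $E$ to any given
accuracy. Using (A.1) and $\norm{\xi}\ge c_1$, we find that after finitely many
samples
\[
\norm{G'(p)}\le1+M,\qquad\inner{w(p)}{\xi}\le-\tfrac34\nu_1\norm{\xi}^2
\qquad\mbox{for almost all }p\in x+\gamma\B .
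\]
By Fubini's theorem and continuity, these bounds can be integrated along any
segment in the ball.

Put $\varphi:=h-\inner{\lambda(x;u,\sigma)}{G}$, so that $\nabla\varphi=w$ almost
everywhere. Because $\varrho$ is $1$-Lipschitz, for $0<\alpha\le\bar\alpha$ we get
\begin{align*}
F(x+\alpha\xi)-F(x)
&\le\varphi(x+\alpha\xi)-\varphi(x)+\frac1{2\sigma}\norm{G(x+\alpha\xi)-G(x)}^2\\
&\le\Big(-\frac34\nu_1+\frac{\alpha(1+M)^2}{2\sigma}\Big)\alpha\norm{\xi}^2
\le-\frac12\alpha\nu_1\norm{\xi}^2 .
\end{align*}
The interval $[\beta\bar\alpha,\bar\alpha]$ contains a power of $\beta$, so Step~4
makes a move. \qed

\end{document}
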